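# SHARP COST BOUNDS AND DOMINATION THRESHOLDS FOR BISECTIONS THAT NO SMALL EXCHANGE IMPROVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saab and Rao showed that a bisection of an $n$-vertex graph costs at most the average if no exchange of one pair of vertices improves it, and is optimal if no exchange of up to $n/4$ pairs improves it. We study exchanges of up to $k$ pairs, for the values of $k$ in between.

We first prove one inequality that joins these two results, and then find the worst relative error as a function of $k$ and the density. Both bounds are attained when 4 divides $n$. Asymptotically, the error is bounded only at densities above $1/2-k/n$.

Next we ask what fraction of all bisections can be cheaper than the given one. For arbitrary edge weights, the worst fraction tends to $1/2$ when $k/n$ has a limit in $(1/8,1/4)$, and to $3/4$ when the limit is in $(1/16,1/12)$. It tends to zero if and only if $n/4-k=o(\sqrt n)$. For unit edge weights, it tends to zero if and only if $k/\sqrt n\to\infty$.

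## 1. Preliminaries

Our graphs are undirected and have a vertex set $V$ of even size $n=2N$. Each pair of distinct vertices has a weight $c_{ij}\ge0$, which is zero for a non-edge. The total weight is $W$ and the largest weight is $M>0$. We write $c(A)$ for the weight inside a set $A$, and $c(A,B)$ for the weight between disjoint sets. The *density* is $\gamma=2W/(n(n-1)M)$.

**Bisections :** A bisection $(V_1,V_2)$ splits $V$ into two sets of size $N$. Its cost is $y=c(V_1,V_2)$. The graph bisectioning problem (GB) asks for the least cost $y^*$. The average cost over all bisections is
$$\mu=\frac{nW}{2(n-1)}.$$

**Exchanges :** Fix a bisection, and put $\sigma_i=1$ on $V_1$ and $\sigma_i=-1$ on $V_2$. Moving every vertex of a set $S$ to the other side increases the cost by
$$\Delta(S)=\sum_{i\in S}\sum_{j\notin S}\sigma_i\sigma_jc_{ij}.\tag{1.1}$$
An *exchange of size $m$* is a set $S=A\cup B$ with $A\subseteq V_1$, $B\subseteq V_2$ and $|A|=|B|=m$. With $D_i=\Delta(\{i\})$ we have
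$$\Delta(A\cup B)=\sum_{i\in A\cup B}D_i-2c(A)-2c(B)+2c(A,B).\tag{1.2}$$
Each bisection is produced by exactly two exchanges, $S$ and $V-S$. One of them has size at most $n/4$.

**Stable bisections :** Let $1\le k\le n/4$. We call a bisection *$k$-stable* if $\Delta(S)\ge0$ for every exchange $S$ of size at most $k$. In the language of [1], it is $m$-optimal for all $m\le k$.

**Earlier work :** Saab and Rao [1] proved the following three guarantees.

1. A $\lfloor n/4\rfloor$-stable bisection is optimal.
2. A 1-stable bisection, such as the output of the Kernighan–Lin algorithm [2], has $y\le\mu$.
3. If $\gamma>1/2$, a 1-stable bisection has $y-y^*\le\frac{1-\gamma}{2\gamma-1}\,y^*$.

Local optima are also compared with the average in [3,4]. Judging a solution by how many others it matches or beats is called domination analysis [5,6]. Alon, Gutin and Krivelevich [7] showed that, for maximum cut, a solution as good as the average is as good as a constant fraction of all solutions.

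We know of no earlier sharp bounds, on either the cost or this fraction, for bisections as the exchange size grows. Our results concern the quality of a stable bisection and not the time needed to find one. Testing stability is W[1]-hard in $k$ [8], and graphs of linear minimum degree have an approximation scheme based on other methods [9].

Section 2 joins the first two guarantees above, and Section 3 gives the exact form of the third for every $k$. Sections 4 and 5 count the bisections that are cheaper than a stable one, first for arbitrary weights and then for unit weights.

## 2. An Upper Bound

We average (1.2) over exchanges that lead part of the way to an optimal bisection.

Let $A$ be a set of at least two vertices on one side. Let $\bar c_A$ be the mean weight of a pair in $A$, and let $\lambda_A$ be $\bar c_A$ plus the mean of $D_i$ over $A$. For such sets $A\subseteq V_1$ and $B\subseteq V_2$, put
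$$\nu_{AB}=\bar c_A+\bar c_B-\frac{2c(A,B)}{|A||B|}.$$
By (1.2), the mean of $\Delta$ over the exchanges of size $m$ contained in $A\cup B$ is
$$f_{AB}(m)=m(\lambda_A+\lambda_B)-m^2\nu_{AB}.\tag{2.1}$$

Suppose that the bisection is $k$-stable and that $g=y-y^*>0$. Let $X\cup Y$ be an exchange of size $t\le N/2$ that produces an optimal bisection. Then $t>k$. Put $\hat X=V_1-X$, $\hat Y=V_2-Y$ and $\hat t=N-t$.

**Lemma 2.1 :** In this situation,
$$\nu_{XY}\ge\frac{g}{t(t-k)},\qquad \lambda_X+\lambda_Y\ge\frac{kg}{t(t-k)}.$$
The same inequalities hold for $\hat X,\hat Y,\hat t$.

**Proof :** From $f_{XY}(k)\ge0$ we get $\lambda_X+\lambda_Y\ge k\nu_{XY}$. From $f_{XY}(t)=-g$ we get $\lambda_X+\lambda_Y=t\nu_{XY}-g/t$. These two relations give both inequalities. The exchange $\hat X\cup\hat Y$ produces the same optimal bisection, so the argument applies to it too. □

**Theorem 2.1 :** Every $k$-stable bisection satisfies
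$$(n-1)(n-4k)(\mu-y)\ \ge\ 2n(k-1)(y-y^*).\tag{2.2}$$

**Proof :** If $g=0$, the claim follows from $y^*\le\mu$. Let $g>0$. For $A\in\{X,\hat X\}$ and $B\in\{Y,\hat Y\}$, the inequality $f_{AB}(k)\ge0$ gives
$$f_{AB}(1)\ge(1-1/k)(\lambda_A+\lambda_B).$$
Multiply by $|A||B|$, add the four inequalities, and use Lemma 2.1:
$$\begin{aligned}
\sum_{i\in V_1}\sum_{j\in V_2}\Delta(\{i,j\})
&\ge\Big(1-\frac1k\Big)N\big[t(\lambda_X+\lambda_Y)+\hat t(\lambda_{\hat X}+\lambda_{\hat Y})\big]\\
&\ge(k-1)Ng\Big[\frac1{t-k}+\frac1{\hat t-k}\Big]\ \ge\ \frac{4n(k-1)g}{n-4k}.
\end{aligned}$$
Since $\sum_iD_i=2W-4y$, the left side equals $N(2W-4y)+2y=2(n-1)(\mu-y)$. □

For $n>4$, taking $k=1$ gives $y\le\mu$, and taking $k=n/4$ gives $y=y^*$. The following graphs show that (2.2) is tight in between.

**Definition 2.1 :** Let $n=4t\ge8$, $0\le u\le1$ and $0\le w\le v\le1$. The graph $G(u,v,w)$ has four classes $X,\hat X,Y,\hat Y$ of size $t$, with these weights:

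| Pair | Weight |
|---|---|
| inside a class | $1$ |
| $X$ to $\hat X$, or $Y$ to $\hat Y$ | $u$ |
| $X$ to $\hat Y$, or $\hat X$ to $Y$ | $v$ |
| $X$ to $Y$, or $\hat X$ to $\hat Y$ | $w$ |

Its given bisection is $(X\cup\hat X,\,Y\cup\hat Y)$, which costs $2t^2(v+w)$. The exchange $X\cup Y$ changes the cost to $2t^2(u+w)$.

**Lemma 2.2 :** If $v-u=(1-4\alpha)(1-w)$, then every exchange $S$ of size $m$ in $G(u,v,w)$ satisfies
$$\Delta(S)\ge2m(1-w)(\alpha n-m).$$
In particular, the given bisection is $k$-stable when $\alpha=k/n$.

**Proof :** Every vertex has $D_i=t-1+t(u-v-w)$. In (1.2), both $c(A)$ and $c(B)$ are at most $m(m-1)/2$, and $c(A,B)\ge wm^2$. Hence $\Delta(S)\ge2m[(t-m)(1-w)-t(v-u)]$, which is the stated bound. □

Now let $k<t$, $u=0$ and $v=w=(t-k)/(2t-k)$. Lemma 2.2 applies with $\alpha=k/n$. Every exchange of size one has $\Delta=2(k-1)(1-w)$, so
$$(n-1)(\mu-y)=4t^2(k-1)(1-w).$$
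Also $y-y^*\ge2t(t-k)(1-w)>0$. The right side of (2.2) is therefore at least the left side, and equality holds.

## 3. Approximation Guarantees for GB

The finite formulas are simplest in terms of
$$\bar\gamma=\gamma+\frac{1-\gamma}{n}=\frac{2W+nM}{n^2M}.$$
For $0\le\alpha<1/4$ define
$$R(\gamma,\alpha)=\begin{cases}
\dfrac{(1-\gamma)(1-4\alpha)}{(2\gamma-1)(1-2\alpha)}&\text{if }\ \frac12+\alpha<\gamma\le1,\\[3mm]
\dfrac{1-4\alpha}{2\gamma-1+2\alpha}&\text{if }\ \frac12-\alpha<\gamma\le\frac12+\alpha.
\end{cases}$$
This function is continuous, and it decreases in $\gamma$.

**Theorem 3.1 :** Let $\alpha=k/n<1/4$. If $\bar\gamma>1/2-\alpha$, every $k$-stable bisection satisfies
$$y-y^*\le R(\bar\gamma,\alpha)\,y^*.\tag{3.1}$$
If 4 divides $n$, equality is attained for every such $\bar\gamma$. Moreover, some graph with $\bar\gamma=1/2-\alpha$ then has a $k$-stable bisection with $y>0=y^*$.

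**Proof :** Scale the weights so that $M=1$. We may assume $g>0$ and use the notation of Lemma 2.1. Call $\sum(1-c_{ij})$, taken over a set of pairs, the *shortfall* of that set. The shortfall of all pairs is $H=2(1-\bar\gamma)N^2$.

Both bisections cut $X\times Y$ and $\hat X\times\hat Y$. Denote the shortfalls of these sets by $b$ and $\hat b$. Let $e$ be the shortfall of the $2t\hat t$ pairs cut only by the given bisection. The $2t\hat t$ pairs cut only by the optimal one then have shortfall $e+g$. Thus
$$H\ge b+\hat b+2e+g,\qquad y^*=N^2-b-\hat b-e-g\ge N^2-H+e.\tag{3.2}$$
Since $\nu_{XY}\le2b/t^2$, and similarly for $\hat X,\hat Y$, Lemma 2.1 gives
$$b\ge\frac{gt}{2(t-k)},\qquad\hat b\ge\frac{g\hat t}{2(\hat t-k)}.\tag{3.3}$$
By convexity, $b+\hat b\ge gN/(N-2k)$. Substituting in (3.2), we obtain
$$g\le\frac{(1-\bar\gamma)(1-4\alpha)}{1-2\alpha}N^2,\qquad y^*\ge(2\bar\gamma-1)N^2.$$
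This proves (3.1) in the first range.

For the second range, combine (3.3) with $b\le t^2$ to get
$$g\le2t(t-k)\le\tfrac12(1-4\alpha)N^2.$$
Counting only the pairs cut by the optimal bisection alone, we have
$$y^*\ge2t\hat t-e-g\ge2t(N-2t+k)-e\ge Nk-e.$$
The last step holds because $2t(N-2t+k)$ is concave in $t$ and is at least $Nk$ at $t=k$ and at $t=N/2$. Adding the bound on $y^*$ from (3.2) gives $2y^*\ge(2\bar\gamma-1+2\alpha)N^2$, and (3.1) follows.

The graph $G(u,v,w)$ has $\bar\gamma=(1+u+v+w)/4$, and its given bisection has relative error at least $(v-u)/(u+w)$. Both of the following families satisfy the hypothesis of Lemma 2.2.

(i) Take $v=1$, $0\le w\le1$ and $u=1-(1-4\alpha)(1-w)$. Then $\bar\gamma=1-(1-w)(1-2\alpha)/2$, which runs over $[1/2+\alpha,1]$.

(ii) Take $w=0$, $0\le u\le4\alpha$ and $v=u+1-4\alpha$. Then $\bar\gamma=1/2-\alpha+u/2$, which runs over $[1/2-\alpha,1/2+\alpha]$.

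In both families, $(v-u)/(u+w)=R(\bar\gamma,\alpha)$ whenever $u+w>0$. When $u=w=0$ we have $y>0=y^*$. □

**Corollary 3.1 :** Let $n\to\infty$ through multiples of 4, with $k/n\to\alpha<1/4$. Fix $\gamma_0<1$, and consider graphs with unit edge weights and density at least $\gamma_0$.

(1) If $\gamma_0>1/2-\alpha$, the worst relative error of a $k$-stable bisection tends to $R(\gamma_0,\alpha)$.

(2) If $\gamma_0<1/2-\alpha$, then for all large $n$ some $k$-stable bisection has $y>0=y^*$.

**Proof :** The upper bound in (1) follows from Theorem 3.1. For the examples, use family (i) or (ii) with a parameter $\alpha'$ slightly larger than $\alpha$. In case (1), choose $\bar\gamma$ slightly larger than $\gamma_0$. In case (2), choose $u=w=0$.

Make each pair an edge independently, with probability equal to its weight. By Lemma 2.2, for some fixed $\eta>0$, every exchange of size $m\le k$ has expected increase at least $\eta mn$. This increase is a sum of at most $2mn$ independent terms, each with range at most 1. By Hoeffding's inequality it is negative with probability at most $e^{-\eta^2mn}$.

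Since $\sum_{m\ge1}n^{2m}e^{-\eta^2mn}\to0$, the bisection is $k$-stable with probability tending to one. The total weight and the two costs in Definition 2.1 stay within $o(n^2)$ of their means. In case (2), the smaller cost is exactly zero. In case (1), continuity of $R$ completes the proof. □

**Table 3.1 : The worst relative error.**

| Density | $k=o(n)$ | $k=n/8$ | $k=n/5$ |
|---|---|---|---|
| 0.9 | 1/8 | 1/12 | 1/24 |
| 0.6 | 2 | 10/9 | 1/3 |
| 0.5 | unbounded | 2 | 1/2 |
| 0.4 | unbounded | 10 | 1 |

The column $k=o(n)$ is the guarantee of [1]. Exchanges of sublinear size therefore cannot improve it asymptotically.

## 4. The Number of Cheaper Bisections

Let $F(n,k)$ be the largest fraction of all bisections that can be strictly cheaper than a $k$-stable one, over all edge-weighted graphs on $n$ vertices. From now on $k=k(n)$, and every $o(1)$ term is uniform over graphs.

A random bisection is produced by a uniformly random exchange. The size $T$ of that exchange has the distribution
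$$\Pr(T=t)=\binom Nt^2\Big/\binom nN,\tag{4.1}$$
with mean $n/4$ and variance asymptotic to $n/16$. Put
$$\pi(n,k)=\Pr(k<T<N-k).$$
This is the fraction of bisections that a test of $k$-stability does not examine, so $F\le\pi$. We show first that half of these can be cheaper.

**Lemma 4.1 :** For every $k$ we have $F(n,k)\ge\pi(n,k)/2-o(1)$. If $\limsup k/n<1/12$, then $F(n,k)\ge3/4-o(1)$.

**Proof :** Describe a bisection by its sign vector $x$. Take $h=2$ for the first claim and $h=3$ for the second, and put
$$s=\frac1n\sum_{i=1}^n\sigma_ix_i,\qquad z=\frac1h\sum_{i=1}^h\sigma_ix_i,\qquad\epsilon=1-\frac{4k}n.$$
Either $|z|=1$ or $|z|=z_0$, where $z_0=0$ for $h=2$ and $z_0=1/3$ for $h=3$. For large $n$ we have $\epsilon\ge z_0$ in both cases. Define
$$Q(x)=(z-s)^2-(\epsilon-z_0)^2\,\frac{1-z^2}{1-z_0^2}.$$
Up to a constant, $Q$ has the form $\sum_{i<j}a_{ij}x_ix_j$. Set $c_{ij}=K-2a_{ij}$, with $K$ large enough to make all weights positive. The cost of a bisection then differs from $Q$ by a constant. Since $Q(\sigma)=0$, the cost is $y+Q(x)$.

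An exchange of size at most $k$ gives $s\ge\epsilon$. If $|z|=1$, then $Q$ is a square. If $|z|=z_0$, then $Q=(z-s)^2-(\epsilon-z_0)^2\ge0$. So $\sigma$ is $k$-stable.

Given any value $T=N/2+o(N)$, the first $h$ signs are asymptotically independent and uniform. For $h=2$, we have $Q<0$ exactly when $z=0$ and $|s|<\epsilon$. This event has probability $\pi/2+o(1)$. For $h=3$, we have $Q<0$ whenever $|z|=1/3$ and $|s|<\epsilon-2/3$. This event has probability $3/4+o(1)$. □

Increasing $K$ brings the density of these graphs as close to 1 as we wish.

The matching upper bounds rest on an identity. We write $S+S'$ for the symmetric difference.

**Lemma 4.2 :** Let $S_1,\dots,S_r\subseteq V$, and let $A_1,\dots,A_{2^r}$ be the cells of their Venn diagram. Then
$$\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}\Delta\Big(\sum_{j\in J}S_j\Big)=2^{r-2}\sum_{i=1}^{2^r}\Delta(A_i).$$

**Proof :** Use (1.1). Two vertices in the same cell contribute to neither side. Two vertices in different cells are separated by exactly $2^{r-1}$ of the sums and by exactly two cells. □

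If all the cells are exchanges of size at most $k$, the $2^r-1$ sums cannot all be improving. Exchanges are not closed under addition, so we construct a group of exchanges that imitates the distribution (4.1).

Number the vertices of each side from $1$ to $N$. A subset of $\{1,\dots,N\}$ then specifies an exchange. Let $\ell=\lfloor\frac14\log_2n\rfloor$, and let $N_0$ be the largest multiple of $2^\ell$ not exceeding $N/2$. Label $N_0$ of the indices by vectors of $\mathbf F_2^\ell$, using each vector equally often. Call the other $N_1=N-N_0$ indices *free*.

Let $\Gamma$ be the group of pairs $(Z,b)$, where $Z$ is a set of free indices and $b\in\mathbf F_2^\ell$. The pair stands for the exchange that consists of $Z$ and the indices whose label has inner product 1 with $b$. Addition in $\Gamma$ corresponds to symmetric difference.

**Lemma 4.3 :** The size of a uniform element of $\Gamma$ is within $o(1)$ of $T$ in total variation. If a fraction $\phi_0$ of all bisections are cheaper than the given one, then for some numbering a fraction at least $\phi_0-o(1)$ of $\Gamma$ is improving.

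**Proof :** With probability $1-o(1)$ we have $b\ne0$, and the size is then $N_0/2+|Z|$. This is a shifted binomial variable with mean $n/4$ and variance $N_1/4\sim n/16$. By Stirling's formula, it obeys the same local normal limit law as (4.1). This proves the first claim.

If both sides are numbered at random, each element of $\Gamma$ becomes a uniform exchange of its size. The second claim follows by averaging over numberings. □

**Theorem 4.1 :**

(1) If $r\ge2$ is fixed and $\liminf k/n>2^{-r-1}$, then $F(n,k)\le1-2^{1-r}+o(1)$.

(2) If $k/n\to\alpha\in(1/16,1/12)$, then $F(n,k)\to3/4$.

(3) If $\liminf k/n>1/8$, then $F(n,k)=\pi(n,k)/2+o(1)$.

**Proof :** Take the numbering from Lemma 4.3. Let $\mathcal I\subseteq\Gamma$ be the set of improving elements, and let $\phi$ be its density.

Choose $S_1,\dots,S_r$ independently and uniformly from $\Gamma$. With probability $1-o(1)$ their vectors $b$ are linearly independent. The labelled indices are then divided equally among the cells. The free indices are divided equally up to $o(n)$, again with probability $1-o(1)$. In that case every cell is an exchange of size $(2^{-r-1}+o(1))n\le k$. By Lemma 4.2,
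$$\Pr(\text{all }2^r-1\text{ sums lie in }\mathcal I)=o(1).\tag{4.2}$$

We now use the coset argument behind the Bose–Burton theorem [10]. Given $S_1,\dots,S_j$, each of the $2^j$ new sums involving $S_{j+1}$ is uniform in $\Gamma$. They all lie in $\mathcal I$ with probability at least $1-2^j(1-\phi)$. If $\phi\ge1-2^{1-r}+\delta$ for a fixed $\delta>0$, the probability in (4.2) is therefore at least $\delta^r$, a contradiction. This proves (1). Taking $r=3$ and using Lemma 4.1 gives (2).

For (3), let $\mathcal B$ be the set of pairs $(Z,b)$ with $k<N_0/2+|Z|<N-k$. Its density is $\pi+o(1)$. Remove the elements with $b=0$ from $\mathcal I$. This changes $\phi$ by $o(1)$, and stability now gives $\mathcal I\subseteq\mathcal B$.

Every nontrivial Fourier coefficient of the indicator of $\mathcal B$ is $O(n^{-1/2})$. There are three cases.

- A character that involves $b$ has coefficient zero.
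- A character that involves some but not all free indices shares its coefficient with at least $N_1$ characters, by symmetry. Parseval's identity gives the bound.
- For the character that involves all free indices, the coefficient is an alternating sum of consecutive binomial probabilities. These are unimodal, so the sum is at most twice the largest of them in absolute value.

Let $S,S'$ be independent and uniform in $\Gamma$, and put $S''=S+S'$. For any sets $\mathcal A,\mathcal A'$ of densities $a,a'$, Fourier expansion and the Cauchy–Schwarz inequality now give
$$\Pr(S\in\mathcal A,\ S'\in\mathcal A',\ S''\in\mathcal B)=aa'\pi+o(1).$$

The event that $S\in\mathcal I$ and $S',S''\in\mathcal B$ thus has probability $\phi\pi^2+o(1)$. Its subevent $S'\in\mathcal I$ has probability $\phi^2\pi+o(1)$. By symmetry, so does its subevent $S''\in\mathcal I$. These two subevents overlap with probability $o(1)$, by (4.2) with $r=2$. Hence
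$$\phi\pi(2\phi-\pi)\le o(1).$$
Since $\phi\le\pi+o(1)$, this forces $\phi\le\pi/2+o(1)$. Lemma 4.1 gives the reverse inequality for $F$. □

Let $\Phi$ denote the standard normal distribution function. The normal limit of (4.1), together with Theorem 4.1 and the bounds $\pi/2-o(1)\le F\le\pi$, gives

**Corollary 4.1 :** If $k/n\to\alpha\in(1/8,1/4)$, then $F(n,k)\to1/2$. If $(n/4-k)/\sqrt n\to\tau<\infty$, then $F(n,k)\to\Phi(4\tau)-1/2$. Finally, $F(n,k)\to0$ if and only if $n/4-k=o(\sqrt n)$.

For example, $k=0.13n$ asymptotically places a stable bisection in the better half of all bisections. Raising $k$ to $0.249n$ guarantees no better rank.

## 5. Graphs with Unit Edge Weights

Let $F_1(n,k)$ be defined like $F(n,k)$, but over graphs with unit edge weights. Weights made no asymptotic difference in Section 3. Here they change the threshold.

**Lemma 5.1 :** If $K$ is fixed and $k\le K\sqrt n$, then $F_1(n,k)\ge\frac12\Phi(-8K)-o(1)$.

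**Proof :** Place one hub on each side. Join both hubs to $h=2\lfloor n/4\rfloor$ common neighbors, half of them on each side. Give each hub $2k$ further neighbors of degree one on its own side. Leave the other vertices isolated.

The given bisection costs $h$, and every bisection that separates the hubs costs at least $h$. Suppose that an exchange of size at most $k$ brings both hubs to the second side. The new cost is the total degree of the new first side. The non-hub vertices of $V_1$ have total degree $h+2k$. At most $k-1$ of them leave, and each has degree at most 2. So the new cost exceeds $h$. By symmetry between the sides, the bisection is $k$-stable.

A random bisection has the hubs together with probability $1/2+o(1)$. Given this, let $J$ be the number of common neighbors on the opposite side. It is hypergeometric, with mean $h/2+O(1)$ and variance asymptotic to $n/16$. The cost is at most $2J+4k$, which is below $h$ when $J<h/2-2k$. The normal limit of $J$ gives the result. □

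For the converse we compare a random exchange with a small random exchange, which cannot be improving. The comparison uses Lindeberg's replacement method, as in the invariance principle of [11].

We also use the following case of the Carbery–Wright inequality [12]. If $f$ is a polynomial of degree at most two in independent standard Gaussians and $\mathbf Ef^2\ge1$, then
$$\Pr(|f|\le\delta)\le C_0\sqrt\delta,\tag{5.1}$$
where $C_0$ is an absolute constant.

**Lemma 5.2 :** Fix $\Lambda$. Let $a_{ij}=a_{ji}$ be integers with $|a_{ij}|\le\Lambda$, defined on the pairs of $N$ points, and put
$$q(S)=\sum_{i\in S}\sum_{j\notin S}a_{ij}.$$
Suppose that $q(S)\ge0$ whenever $|S|\le k$, and that $k/\sqrt N\to\infty$. Then a uniformly random subset $S$ has $q(S)<0$ with probability $o(1)$.

**Proof :** It suffices to show that every sequence of instances has a subsequence along which the probability tends to zero.

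Call a pair with $a_{ij}\ne0$ a *link*. Let $L$ be the number of links and $e_i$ the number at point $i$. Discard the points without links, leaving $N'\le\min(N,2L)$ points. If $N'\le k$, then $q$ is never negative. So assume $N'>k$, and put
$$p=\frac{k}{3N'}<\frac13,\qquad\omega=p\sqrt L\ge\frac{k}{3\sqrt{2N}}.$$
Both $\omega$ and $L$ tend to infinity.

The numbers $d_i=q(\{i\})$ are nonnegative integers. Let $d=\sum_id_i$. Suppose that $S$ contains each point independently with probability $\theta$. Let $\zeta_i$ be the indicator of $i\in S$, normalized to have mean 0 and variance 1. Expanding $q$ gives
$$\frac{q(S)}{\theta(1-\theta)}=d+\frac{1-2\theta}{\sqrt{\theta(1-\theta)}}\sum_id_i\zeta_i-2P(\zeta),\qquad P(\zeta)=\sum_{i<j}a_{ij}\zeta_i\zeta_j.\tag{5.2}$$
For $\theta=1/2$, the $\zeta_i$ are uniform signs, which we denote by $x_i$. We must therefore bound $\Pr(2P(x)>d)$.

The variance of $P$ is at most $\Lambda^2L$. If $d/\sqrt L$ is unbounded, Chebyshev's inequality gives the result along a subsequence. So assume $d\le C\sqrt L$ for a constant $C$.

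*Step 1: any set $B$ of $o(\sqrt L)$ points meets $o(L)$ links.*

Fix $\delta>0$. Call a point $j$ *light* if $d_j=0$ and $e_j\le\delta\sqrt L$. At most $(C+2/\delta)\sqrt L$ points are not light. We claim that, for large $N$, each point $i$ has at most $\delta d_i\sqrt L$ positive links to light points.

If $d_i\ge k$, the claim holds because $N'\le d_iN'/k=d_i\sqrt L/(3\omega)$.

Let $d_i<k$. If $J$ is a set of mutually unlinked light points, all positively linked to $i$, then
$$q(J\cup\{i\})\le d_i-2|J|.$$
Since $\lfloor d_i/2\rfloor+2\le k$, no such $J$ has $\lfloor d_i/2\rfloor+1$ points. Choosing $J$ greedily shows that $i$ has at most $(d_i/2)(\delta\sqrt L+1)$ positive links to light points. This proves the claim.

Because $d_i\ge0$, the point $i$ has at most $\Lambda$ times as many negative links as positive ones. Hence
$$\sum_{i\in B}e_i\le(\Lambda+1)\big[\,|B|(C+2/\delta)\sqrt L+\delta CL\,\big].$$
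As $\delta$ is arbitrary, Step 1 follows.

We apply it to
$$B=\{i:\ d_i>\sqrt\omega\ \text{ or }\ e_i>\sqrt{\omega L}\},$$
which has at most $(C+2)\sqrt{L/\omega}$ points. Let $P_0$ consist of the terms of $P$ with neither index in $B$, and let $s^2$ be its variance. Then
$$s^2\ge(1-o(1))L,\qquad\mathbf E\big(P(x)-P_0(x)\big)^2=o(L).\tag{5.3}$$

*Step 2: the law of $P_0$ is asymptotically the same for $\theta=p$ and for $\theta=1/2$.*

Put $I_i=s^{-2}\sum_{j\notin B}a_{ij}^2$ for $i\notin B$. Then
$$\sum_iI_i=2,\qquad\max_i\frac{I_i}p=O(\omega^{-1/2}),\qquad\frac{\Lambda^2}{s^2p^2}=O(\omega^{-2}).$$
Uniform signs, standard Gaussians and the variables $\zeta_i$ for $\theta=p$ all have mean 0, variance 1 and fourth moment at most $1/p$. Their absolute third moments are therefore at most $p^{-1/2}$.

Replace the inputs of $P_0/s$ by Gaussians, one at a time. At the $i$-th replacement, the coefficient $U_i$ of the $i$-th input is independent of that input. It satisfies
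$$\mathbf EU_i^2=I_i,\qquad\mathbf EU_i^4\le3I_i^2+\frac{\Lambda^2I_i}{s^2p}.$$
Let $\psi$ be a fixed function with bounded third derivative. Apply Taylor's theorem, together with $\mathbf E|U_i|^3\le(\mathbf EU_i^2\,\mathbf EU_i^4)^{1/2}$. The total change in $\mathbf E\psi(P_0/s)$ is at most a constant times
$$\sum_iI_i\Big(\frac{3I_i}{p}+\frac{\Lambda^2}{s^2p^2}\Big)^{1/2}=o(1).$$
Take $\psi$ to be the translates of a smoothed step, and use (5.1) to control the smoothing. For both values of $\theta$, the distribution function of $P_0$ is then uniformly within $o(1)$ of its Gaussian version.

*Step 3: small sets bound the upper tail of $P_0$.*

Take $\theta=p$. The mean of $|S|$ is $k/3$, so $\Pr(|S|>k)=e^{-\Omega(k)}$. The left side of (5.2) is nonnegative when $|S|\le k$, and its absolute value is always $O(N^3)$. Its negative part therefore has expectation $o(1)$.

By Jensen's inequality, this remains true after averaging over the coordinates in $B$. The averaged expression is
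$$d+\frac{1-2p}{\sqrt{p(1-p)}}\sum_{i\notin B}d_i\zeta_i-2P_0(\zeta).$$
Its middle term has mean zero and variance $O(\sqrt\omega\,d/p)=O(L/\sqrt\omega)$. Consequently, for each fixed $\delta>0$,
$$\Pr\big(2P_0(\zeta)>d+\delta\sqrt L\big)=o(1).$$

By Step 2, the same holds for Gaussian inputs. By (5.1), lowering the threshold to $d-\delta\sqrt L$ adds only $O(\sqrt\delta)$ to the probability. Step 2 carries this bound over to uniform signs, and (5.3) then gives
$$\Pr(2P(x)>d)\le O(\sqrt\delta)+o(1).$$
Letting $\delta\to0$ completes the proof. □

**Theorem 5.1 :** $F_1(n,k)\to0$ if and only if $k/\sqrt n\to\infty$. The same threshold holds for graphs whose edge weights are positive integers bounded by a fixed constant.

**Proof :** If $k/\sqrt n$ is bounded along a subsequence, apply Lemma 5.1 along that subsequence.

Conversely, let $k/\sqrt n\to\infty$. Match $V_1$ to $V_2$ at random, and regard the $N$ matched pairs as points. On unions of pairs, (1.1) is a function $q$ as in Lemma 5.2, with $\Lambda=2M$. So a uniformly random union of pairs is improving with probability $o(1)$.

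Given its size, this union is a uniformly random exchange. Its size equals $t$ with probability $2^{-N}\binom Nt$. The ratio of (4.1) to this probability is $2^N\binom Nt/\binom{2N}N$, which is bounded by an absolute constant. A uniformly random exchange is therefore also improving with probability $o(1)$. □

## 6. Conclusions

We have measured how far larger exchanges strengthen the guarantees of Saab and Rao. Theorem 2.1 gives a tight relation among the cost of a $k$-stable bisection, the average cost and the optimal cost. Theorem 3.1 gives the worst relative error, and shows that the critical density moves from $1/2$ only to $1/2-k/n$.

The size of exchange needed to match or beat almost all bisections depends on the weights. With unit weights, it is necessary and sufficient that $k/\sqrt n\to\infty$. With arbitrary weights, $k$ must come within $o(\sqrt n)$ of the value $n/4$ that already ensures optimality.

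We have not determined the limiting behavior of $F(n,k)$ when $k/n$ tends to a point of $[0,1/16]$ or $[1/12,1/8]$. In the second interval, our bounds place it between $1/2$ and $3/4$.
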